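\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SoS}{\mathrm{SoS}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Bin}{\mathrm{Bin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Exact levels and sharp error bounds for Sum-of-Squares relaxations of binary polynomial optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that minimizing a polynomial of degree $r$ in $n$ binary variables takes exactly $\lfloor (n+r)/2\rfloor$ levels of the Sum-of-Squares (SoS)/Lasserre hierarchy in the worst case, for all $2\le r\le n$. Kurpisz, Lepp\"anen and Mastrolilli had shown this for even $r$ and odd $n$.

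We then estimate the error at every level $t\ge n/2$. For arbitrary functions with values in $[0,1]$, the worst-case error lies between $\eps^2/28$ and $\eps^2/(1-2\eps)$, where $\eps=2^{-n}\sum_{i>t}\binom ni$. Perfect codes attain the upper bound. For constraint satisfaction problems of arity $r$, the number of levels that is necessary and sufficient for additive error $\delta$ is $\frac n2+(\frac12+o(1))\sqrt{\min\{n,2r\}\ln(1/\delta)}$, whenever $\ln n\ll\ln(1/\delta)\ll r$.
\end{abstract}

\section{Introduction}

An unconstrained \emph{binary polynomial optimization problem} (BPOP) of degree $r$ asks for
$$\min_{\xi\in\{0,1\}^n} f(\xi),$$
where $f$ is a real polynomial of degree at most $r$. Up to scaling and an additive constant, these are exactly the weighted constraint satisfaction problems (CSPs) of arity $r$. The Sum-of-Squares (SoS)/Lasserre hierarchy~\cite{Las,Par} bounds the minimum from below by a sequence of semidefinite programs, the $t$-th of which has size $n^{O(t)}$. We study the level at which these bounds become exact, and their error before that level.

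Fawzi, Saunderson and Parrilo~\cite{FSP} proved that level $\lceil n/2\rceil$ is exact for quadratic forms in $\pm1$ variables. Sakaue, Takeda, Kim and Ito~\cite{STKI} extended their method and proved that every BPOP of degree $r$ is solved exactly at level
\begin{equation}\label{eq:stki}
\left\lceil\frac{n+r-1}{2}\right\rceil=\left\lfloor\frac{n+r}{2}\right\rfloor .
\end{equation}
For $r=2$ this is optimal, by results of Grigoriev~\cite{Gri}, Laurent~\cite{Lau}, and Blekherman, Gouveia and Pfeiffer~\cite{BGP}. It is also optimal for $r\ge n-1$, since level $r-1$ does not suffice~\cite{KLM15}. The work closest to the present one is that of Kurpisz, Lepp\"anen and Mastrolilli~\cite{KLM}, who proved that \eqref{eq:stki} is optimal when $r$ is even and $n$ is odd. In each of the other three parity classes, padding their instances gives one level less than \eqref{eq:stki}.

Less is known about the size of the error. Slot and Laurent~\cite{SL} bounded it from above at levels below $n/2$, in terms of roots of Krawtchouk polynomials. At a level $t\ge n/2$ one can use the kernel behind van Dam's oracle interrogation algorithm~\cite{vD}. For every function with values in $[0,1]$ it gives error at most $\eps/(1-2\eps)$, where $\eps=2^{-n}\sum_{i>t}\binom ni$. This bound does not depend on the degree, and it becomes small only when $t-n/2\gg\sqrt n$.

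\paragraph*{Our Results.}
Our first result (Theorem~\ref{thm:level}) is that \eqref{eq:stki} is optimal for \emph{all} $2\le r\le n$. Linear functions are solved at level one, so this determines the worst-case level for every $n$ and $r$. The hard instance is a monomial times a quadratic polynomial.

The other two results are quantitative and cover all levels from $n/2$ up to \eqref{eq:stki}. Let $\Gamma(n,r,t)$ be the largest additive error of level $t$ on a CSP with $n$ variables, arity $r$ and total weight one (Definition~\ref{def:gap}). The case $r=n$ is that of arbitrary functions with values in $[0,1]$. For it we prove (Theorem~\ref{thm:all})
$$\frac{\eps^2}{28}\le\Gamma(n,n,t)\le\frac{\eps^2}{1-2\eps}.$$
So the error is governed by the \emph{square} of the binomial tail. The upper bound is an equality whenever there is a perfect binary linear code of length $n$ and radius $n-t-1$.

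For general $r$, put $D=2t+2-n$. For $n/2\le t<\lfloor (n+r)/2\rfloor$ we prove (Theorem~\ref{thm:degree})
$$\ln\frac1{\Gamma(n,r,t)}=\left(1+O\Big(\frac Dr\Big)\right)\frac{D^2}{\min\{n,2r\}}+O(\ln n).$$
Thus, up to factors polynomial in $n$, the error decays like a Gaussian of width about $\sqrt r$ after level $n/2$, until it vanishes at level \eqref{eq:stki}. This gives the number of levels needed for a prescribed error, including the constant in the second-order term (Corollary~\ref{cor:delta}).

The lower bounds for degree $r$ all come from one construction, which multiplies the quadratic of Grigoriev and Laurent by the indicator function of the dual of a covering code. The upper bounds come from a determinant inequality and from an approximate form of the matrix completion argument of~\cite{FSP,STKI}.

\section{The Sum-of-Squares hierarchy}

We pass to the variables $x_i=2\xi_i-1$ and work on $\Omega_n=\{-1,1\}^n$. The symbol $\E$ denotes the uniform average, and $\|p\|^2=\E[p^2]$. Every function on $\Omega_n$ has an expansion $f=\sum_{S\subseteq[n]}\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. We write $\|\hat f\|_1=\sum_S|\hat f(S)|$, and $\PS_t$ for the span of the $\chi_S$ with $|S|\le t$.

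\begin{definition}
A function $y:\Omega_n\to\R$ is \emph{$t$-positive} if $\sum_x y(x)p(x)^2\ge0$ for every $p\in\PS_t$. It is \emph{feasible at level $t$} if in addition $\sum_x y(x)=1$. The value of the level $t$ relaxation of $\min f$ is
$$\SoS_t(f)=\inf\Big\{\sum_x y(x)f(x):\ y\text{ is feasible at level }t\Big\},$$
and its error is $\gap_t(f)=\min f-\SoS_t(f)$.
\end{definition}

A function is $t$-positive exactly when its moment matrix of order $t$ is positive semidefinite (PSD). Hence the levels are numbered as in~\cite{KLM,STKI}. If $Y$ is $t$-positive and $\E[Y]>0$, then normalizing $Y$ gives
\begin{equation}\label{eq:normalize}
\SoS_t(f)\le \E[Yf]/\E[Y].
\end{equation}

\begin{definition}\label{def:gap}
Let $\F_{n,r}$ be the set of convex combinations of functions $\Omega_n\to[0,1]$ that each depend on at most $r$ variables. We put
$$\Gamma(n,r,t)=\sup_{f\in\F_{n,r}}\gap_t(f).$$
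\end{definition}

For example, the weighted fraction of violated constraints in a CSP of arity $r$ belongs to $\F_{n,r}$. If $\deg f\le r$ and $\|\hat f\|_1\le1$, then $(1+f)/2\in\F_{n,r}$, because it is a convex combination of parity constraints $(1\pm\chi_S)/2$ with $|S|\le r$.

Let $\beta(k,u)$ be the probability that a sum of $k$ independent uniform signs is at least $u$. Hoeffding's inequality states that $\beta(k,u)\le e^{-u^2/(2k)}$ for $u\ge0$ and $k\ge1$. For a level $n/2\le t<n$ we always write
$$D=2t+2-n,\qquad \eps=\beta(n,D)=2^{-n}\sum_{i>t}\binom ni .$$
Then $D\ge2$, and $t<\lfloor(n+r)/2\rfloor$ is equivalent to $D\le r$. Also, $1-2\eps$ is at least the largest binomial probability, so $1-2\eps\ge1/(n+1)$.

\subsection{Using linear codes to verify positivity}

We identify subsets of $[k]$ with words in $\mathbb F_2^k$, so that size becomes Hamming weight. For a linear code $C\subseteq\mathbb F_2^k$ let
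$$A=A(C)=\{z\in\Omega_k:\chi_T(z)=1\text{ for all }T\in C\}.$$
Its indicator function is $\one_A=|C|^{-1}\sum_{T\in C}\chi_T$. This function has mean $1/|C|$, and its degree is the largest weight of a word in $C$. We allow $k=0$, in which case $\one_A=1$. The next lemma says that polynomials of low degree cannot concentrate on $A$.

\begin{lemma}\label{lem:coset}
Suppose that every coset of $C$ contains a word of weight at least $a$. Then every $g:\Omega_k\to\R$ of degree less than $a$ satisfies
$$\E[\one_Ag^2]\le\Big(1-\frac1{|C|}\Big)\E[g^2].$$
\end{lemma}

\begin{proof}
The expansion of $\one_A$ gives
$$\E[\one_Ag^2]=\frac1{|C|}\sum_{B}\Big(\sum_{T\in B}\hat g(T)\Big)^2,$$
where $B$ runs over the cosets of $C$. Each inner sum has at most $|C|-1$ nonzero terms. The claim follows from the Cauchy--Schwarz inequality and Parseval's identity.
\end{proof}

\section{Tightness of the SoS upper bound for all degrees and dimensions}

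Let $2\le r\le n$ and $h=\lfloor(n-r)/2\rfloor+1$, so that $r-2+2h\le n$. In the $0/1$ variables, consider
\begin{equation}\label{eq:instance}
f_{n,r}=\xi_1\cdots\xi_{r-2}\,(s-h)(s-h+1),\qquad s=\xi_{r-1}+\dots+\xi_{r-2+2h}.
\end{equation}
This polynomial has degree $r$, and its minimum over the hypercube is $0$.

\begin{theorem}\label{thm:level}
For all $2\le r\le n$, at level $t=\lfloor(n+r)/2\rfloor-1$ we have
$$\SoS_t(f_{n,r})\le-\frac{4^{-r}}{2(n+1)^2}<0 .$$
Hence, by the upper bound \eqref{eq:stki} of~\cite{STKI}, the least level that is exact for every BPOP of degree $r$ in $n$ variables is $\lfloor(n+r)/2\rfloor$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:level}}

\paragraph*{The quadratic factor.}
We use the following theorem of Grigoriev~\cite{Gri} and Laurent~\cite{Lau}. If $m=2h+1\ge3$ and $\sigma(x)=x_1+\dots+x_m$, then
\begin{equation}\label{eq:GL}
\phi(x)=\frac{\sin(\pi\sigma(x)/2)}{\sigma(x)}\quad\text{is $h$-positive on }\Omega_m .
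\end{equation}
At a point with $i$ coordinates equal to $1$, the value of $\phi$ is $(-1)^{i-h}/(m-2i)$. This description of their solution by point weights is due to~\cite{KLM16}. Up to a positive factor, it is the solution denoted $y^N[m/2]$ in~\cite[Section~3.1]{KLM}.

We need a variant that has an even number of variables and also controls polynomials of degree above $h$.

\begin{lemma}\label{lem:quadratic}
Let $h\ge1$, $m=2h+1$ and $q(x)=\big((1+x_1+\dots+x_{2h})^2-1\big)/m^2$. Then $\min q=0$ and $\|\hat q\|_1\le1$. Moreover, there is a function $\psi:\Omega_{2h}\to\R$ such that
$$0<\E[\psi]\le1,\qquad \E[\psi q]\le-\frac1{8m^4},\qquad \E[\psi p^2]\ge-\|p_1\|^2\quad\text{for every }p:\Omega_{2h}\to\R,$$
where $p_1=\sum_{|S|>h}\hat p(S)\chi_S$.
\end{lemma}

\begin{proof}
The sum $1+x_1+\dots+x_{2h}$ is odd and takes the value $1$, so $\min q=0$. The Fourier coefficients of $q$ are nonnegative and add up to $q(1,\dots,1)<1$.

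On $\Omega_m$ we have $|\phi|\le1$ and $\phi=\int_0^{\pi/2}\cos(\theta\sigma)\,d\theta$. Therefore
$$W:=\E[\phi]=\int_0^{\pi/2}\cos^m\theta\,d\theta=\prod_{i=1}^h\frac{2i}{2i+1},\qquad 1\ge W^2\ge\prod_{i=1}^h\frac{2i-1}{2i+1}=\frac1m .$$
Up to a global sign, $\sin(\pi\sigma/2)$ equals $\chi_{[m]}$. Hence $\E[\phi\sigma^2]=\pm\E[\chi_{[m]}\sigma]=0$.

Now fix $x_m=1$. This does not change the average of a function that is invariant under $x\mapsto-x$. The functions $\phi$ and $\sigma^2$ are invariant, and so is the square of any homogeneous polynomial. Every polynomial of degree at most $h$ in $x_1,\dots,x_{2h}$ is the restriction of a homogeneous polynomial of degree $h$ in $x_1,\dots,x_m$. By \eqref{eq:GL}, the restriction of $\phi$ to $\Omega_{2h}$ is therefore $h$-positive. It satisfies $\E[\phi]=W$ and $\E[\phi q]=-W/m^2$, while $\E[q]=(m-1)/m^2$.

Put $\eta=W/(2m)$ and $\psi=\frac\eta2(\phi+\eta)$. Then $0<\E[\psi]\le1$ and
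$$\E[\psi q]=\frac\eta2\cdot\frac{-W+\eta(m-1)}{m^2}\le-\frac{\eta W}{4m^2}=-\frac{W^2}{8m^3}\le-\frac1{8m^4}.$$
Finally, write $p=p_0+p_1$. Since $\E[\phi p_0^2]\ge0$ and $|\phi|\le1$,
$$\E[(\phi+\eta)p^2]\ge\eta\|p_0\|^2-2\|p_0\|\|p_1\|-\|p_1\|^2\ge-\Big(\frac1\eta+1\Big)\|p_1\|^2\ge-\frac2\eta\|p_1\|^2 .$$
Multiplying by $\eta/2$ gives the last claim.
\end{proof}

\paragraph*{Polynomials of degree $r$.}
We multiply $q$ by $\one_A$, in a disjoint set of variables. The solution will be a small multiple of $\psi$ above the points of $A$, and uniform elsewhere. By Lemma~\ref{lem:coset}, the uniform part compensates for the failure of $\psi$ to be positive in high degree.

\begin{lemma}\label{lem:product}
Let $h\ge1$, $k\ge0$ and $k+2h\le n$. Let $C\subseteq\mathbb F_2^k$ be a linear code in which every coset contains a word of weight at least $t-h$, and let $A=A(C)$. Regard
$$f(z,x)=\one_A(z)\,q(x),\qquad z\in\Omega_k,\ x\in\Omega_{2h},$$
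as a function on $\Omega_n$. Then $\min f=0$, $\|\hat f\|_1\le1$ and
$$\SoS_t(f)\le-\frac1{8(2h+1)^4|C|^2}.$$
\end{lemma}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:quadratic} and the expansion of $\one_A$. A $t$-positive function stays $t$-positive when we add variables on which it does not depend, so we may assume $n=k+2h$. Put $\alpha=1/|C|$ and
$$Y(z,x)=1-\one_A(z)+\alpha\,\one_A(z)\,\psi(x).$$

Let $p\in\PS_t$, and let $p_1$ be the sum of those terms of $p$ that contain more than $h$ of the variables $x_i$. Fix $z$ and average over $x$. For $z\notin A$ we use $\E_x[p^2]\ge\E_x[p_1^2]$, and for $z\in A$ we use Lemma~\ref{lem:quadratic}. This gives
$$\E[Yp^2]\ge\E[(1-\one_A)p_1^2]-\alpha\,\E[\one_Ap_1^2].$$
For every fixed $x$, the function $p_1(\cdot,x)$ has degree less than $t-h$. Lemma~\ref{lem:coset} shows that the first term on the right is at least $\alpha\,\E[p_1^2]$. Hence $Y$ is $t$-positive.

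We have $\E[Y]=1-\alpha+\alpha^2\E[\psi]\in(0,1]$ and $\E[Yf]=\alpha^2\E[\psi q]$. The claim now follows from \eqref{eq:normalize} and Lemma~\ref{lem:quadratic}.
\end{proof}

To prove Theorem~\ref{thm:level}, take $k=r-2$, $h=\lfloor(n-r)/2\rfloor+1$ and $C=\mathbb F_2^k$. The only coset contains a word of weight $k$, and $k=t-h$ for $t=\lfloor(n+r)/2\rfloor-1$. Here $\one_A=\xi_1\cdots\xi_{r-2}$ and $m^2q=4(s-h)(s-h+1)$, where $m=2h+1\le n+1$. Thus $f_{n,r}=\frac{m^2}4\one_Aq$, and Lemma~\ref{lem:product} gives
$$\SoS_t(f_{n,r})\le-\frac{m^2}{4}\cdot\frac{4^{2-r}}{8m^4}=-\frac{4^{-r}}{2m^2}.$$
This completes the proof. \qed

\section{Error bounds for arbitrary functions}

In this section the degree is unrestricted. We bound the total negative weight that a feasible solution can carry. Write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

\begin{theorem}\label{thm:all}
Let $n/2\le t<n$. Every $y$ that is feasible at level $t$ satisfies $\sum_xy^-(x)\le\eps^2/(1-2\eps)$, and
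$$\frac{\eps^2}{28}\le\Gamma(n,n,t)\le\frac{\eps^2}{1-2\eps}.$$
If there is a perfect binary linear code of length $n$ and radius $n-t-1$, then the upper bound is attained.
\end{theorem}

In particular, equality holds for $t=n-1$, for $t=n-2$ when $n=2^j-1\ge7$ (Hamming codes), and for $(n,t)=(23,19)$ (the Golay code).

\subsection{Proof of Theorem~\ref{thm:all}}

\paragraph*{The upper bound.}
Blekherman, Gouveia and Pfeiffer~\cite[Lemma~2.2]{BGP} used the law of inertia to bound the \emph{number} of negative values of $y$. To bound their \emph{size}, we combine that idea with an inequality known from Ball's work on the Brascamp--Lieb inequality~\cite{Ball}.

\begin{lemma}\label{lem:det}
Let $u_x\in\R^j$ be finitely many vectors with $\sum_xu_xu_x^\top=I$, and let $\lambda_x>0$. Then
$$\ln\det\Big(\sum_x\lambda_xu_xu_x^\top\Big)\ge\sum_x|u_x|^2\ln\lambda_x .$$
\end{lemma}

\begin{proof}
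Let $e_1,\dots,e_j$ be orthonormal eigenvectors of the matrix. The $i$-th eigenvalue is $\sum_x\lambda_x\langle u_x,e_i\rangle^2$, and $\sum_x\langle u_x,e_i\rangle^2=1$. By concavity, its logarithm is at least $\sum_x\langle u_x,e_i\rangle^2\ln\lambda_x$. Now sum over $i$.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\kappa=\eps/(1-\eps)$. Every $t$-positive $y$ satisfies $\sum_xy^-(x)\le\kappa^2\sum_xy^+(x)$.
\end{lemma}

\begin{proof}
By adding a small positive constant to $y$ and passing to the limit, we may assume that $\sum_xy(x)p(x)^2>0$ for all nonzero $p\in\PS_t$. Write $\ln_+u=\ln\max\{u,1\}$. We claim that for every $\theta>0$,
\begin{equation}\label{eq:log}
(1-\eps)\sum_x\ln_+\frac{y^-(x)}{\kappa\theta}\le\eps\sum_x\ln_+\frac{y^+(x)}{\theta}.
\end{equation}
Since $\int_0^\infty\ln_+(u/\theta)\,d\theta=u$ for $u\ge0$, integrating \eqref{eq:log} over $\theta$ proves the lemma.

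Fix $\theta$, and let $B=\{x:y(x)<-\kappa\theta\}$ and $j=|B|$. If $j=0$, the left side of \eqref{eq:log} vanishes, so assume $j\ge1$. Define $w=y/\theta$ on $B$ and $w=\max\{y/\theta,1\}$ outside $B$.

The bilinear form $(p,p')\mapsto\sum_xw(x)p(x)p'(x)$ is nondegenerate and has exactly $j$ negative eigenvalues. It is positive definite on $\PS_t$, because $w\ge y/\theta$. The orthogonal complement of $\PS_t$ for this form is $\{g/w:g\in\PS_t^\perp\}$, where $\PS_t^\perp$ is the span of the $\chi_S$ with $|S|>t$. By the law of inertia, this complement contains a negative definite subspace of dimension $j$. So there is a subspace $V\subseteq\PS_t^\perp$ of dimension $j$ with
\begin{equation}\label{eq:V}
\sum_{x\notin B}\frac{g(x)^2}{w(x)}\le\sum_{x\in B}\frac{g(x)^2}{|w(x)|}\qquad\text{for all }g\in V.
\end{equation}

Let $g_1,\dots,g_j$ be a basis of $V$ that is orthonormal for the inner product $\sum_xg(x)g'(x)$. Put $u_x=(g_1(x),\dots,g_j(x))^\top$, so that $\sum_xu_xu_x^\top=I$. The numbers $|u_x|^2$ are the diagonal entries of the orthogonal projection onto $V$. All diagonal entries of the projection onto $\PS_t^\perp$ equal $\eps$, and hence $|u_x|^2\le\eps$.

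Set $\lambda_x=\kappa/|w(x)|$ for $x\in B$ and $\lambda_x=1/w(x)$ otherwise. Then $0<\lambda_x\le1$. Since $1+1/\kappa=1/\eps$, inequality \eqref{eq:V} gives
$$\sum_x\lambda_xu_xu_x^\top\preceq\frac1\eps\sum_{x\in B}\lambda_xu_xu_x^\top .$$
The right side is a sum of exactly $j$ terms, each of rank at most one. By Hadamard's inequality, its determinant is at most $\prod_{x\in B}(\lambda_x|u_x|^2/\eps)\le\prod_{x\in B}\lambda_x$. Applying Lemma~\ref{lem:det} to the left side, we obtain $\sum_x|u_x|^2\ln\lambda_x\le\sum_{x\in B}\ln\lambda_x$. Equivalently,
$$\sum_{x\in B}(1-|u_x|^2)\ln\frac1{\lambda_x}\le\sum_{x\notin B}|u_x|^2\ln\frac1{\lambda_x}.$$
All these logarithms are nonnegative, so we may replace each $|u_x|^2$ by $\eps$. The result is \eqref{eq:log}.
\end{proof}

Let $y$ be feasible and put $\nu=\sum_xy^-(x)$. Lemma~\ref{lem:mass} says that $\nu\le\kappa^2(1+\nu)$, that is, $\nu\le\eps^2/(1-2\eps)$. If $f$ takes values in $[0,1]$, then $\sum_xy(x)(f(x)-\min f)\ge-\nu$. This proves the upper bound.

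\paragraph*{The lower bound.}
Suppose that a nonempty set $A\subseteq\Omega_n$ of density $\alpha$ and a number $0<\gamma<1-\alpha$ satisfy
\begin{equation}\label{eq:spread}
\E[\one_Ap^2]\le(1-\gamma)\,\E[p^2]\qquad\text{for all }p\in\PS_t .
\end{equation}
Then $Y=1-\gamma-\one_A$ is $t$-positive, and \eqref{eq:normalize} gives
\begin{equation}\label{eq:spreadgap}
\gap_t(\one_A)\ge\frac{\alpha\gamma}{1-\alpha-\gamma}.
\end{equation}

If $C$ is a perfect linear code of radius $n-t-1$, then $|C|=1/\eps$. Each coset has a word within distance $n-t-1$ of the all-ones word, and such a word has weight at least $t+1$. By Lemma~\ref{lem:coset}, the set $A(C)$ satisfies \eqref{eq:spread} with $\alpha=\gamma=\eps$. So \eqref{eq:spreadgap} meets the upper bound.

In general we use the restricted invertibility theorem of Spielman and Srivastava~\cite[Theorem~2]{SS}, in the following special case. If $v_1,\dots,v_N\in\R^d$ and $\sum_iv_iv_i^\top=I$, then one can select $\lfloor d/4\rfloor$ of these vectors whose Gram matrix has all eigenvalues at least $d/(4N)$.

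Let $Q$ be the orthogonal projection onto $\PS_t^\perp$, as a matrix indexed by $\Omega_n$. Apply the theorem to the columns of $Q$, with $N=2^n$ and $d=\eps2^n$. If $d<4$, select any single column instead. We obtain a set $A$ of size $\max\{1,\lfloor d/4\rfloor\}$ whose principal submatrix satisfies $Q_{A,A}\succeq\frac\eps4I$. Its density $\alpha$ lies between $\eps/7$ and $\eps$.

For the projection $P=I-Q$ onto $\PS_t$ we get $P_{A,A}\preceq(1-\frac\eps4)I$. Thus the submatrix formed by the rows of $P$ indexed by $A$ has squared operator norm at most $1-\frac\eps4$. This is \eqref{eq:spread} with $\gamma=\eps/4$, and \eqref{eq:spreadgap} gives $\Gamma(n,n,t)\ge\eps^2/28$. \qed

\section{Error bounds for polynomials of degree $r$}

We now bound the error for each degree, at all levels between $n/2$ and the level of exactness.

\begin{theorem}\label{thm:degree}
There is an absolute constant $c>0$ with the following property. Let $2\le r\le n$, $n/2\le t<\lfloor(n+r)/2\rfloor$ and $\mu=\min\{n,2r\}$. Then
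\begin{equation}\label{eq:main}
\frac{c}{n^{14}}\exp\left(-\Big(1+\frac{2D}r\Big)\frac{D^2}{\mu}\right)\le\Gamma(n,r,t)\le(n+1)\exp\left(-\frac{D^2}{\mu}\right).
\end{equation}
If $r>t$, then moreover $c\,n^{-12}\eps^2\le\Gamma(n,r,t)\le(n+1)\eps^2$. The lower bounds hold already for convex combinations of parity constraints.
\end{theorem}

Since $D\le r$, the two exponents in \eqref{eq:main} are always within a factor of $3$. They agree asymptotically when $D=o(r)$. The second statement shows that at level $t$, parity constraints of arity at most $t+1$ are as hard as arbitrary functions, up to a polynomial factor in the error.

\begin{corollary}\label{cor:delta}
Let $r\le n$ and $\delta\in(0,1)$ depend on $n$, with $\ln n=o(\ln(1/\delta))$ and $\ln(1/\delta)=o(r)$. Then the least level $t$ with $\Gamma(n,r,t)\le\delta$ is
$$\frac n2+\Big(\frac12+o(1)\Big)\sqrt{\min\{n,2r\}\,\ln(1/\delta)} .$$
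\end{corollary}

\begin{proof}
Let $D_0=\sqrt{\mu\ln(1/\delta)}$. Then $D_0\to\infty$ and $D_0=o(r)$. Fix $0<\eta<1$. At levels with $D=(1\pm\eta)D_0+O(1)$, the bounds \eqref{eq:main} give $\Gamma(n,r,t)=\delta^{(1\pm\eta)^2+o(1)}$. The claim follows because $\Gamma$ is nonincreasing in $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:degree}}

\paragraph*{The upper bound.}
Theorem~\ref{thm:all} gives
$$\Gamma(n,r,t)\le(n+1)\eps^2\le(n+1)e^{-D^2/n}.$$
It remains to treat the case $2r<n$. There $r\le t$ and $7\sqrt{r/n}\le n+1$, so the next lemma suffices. As in~\cite{FSP,STKI}, we replace the moment matrix by a PSD completion. Below level \eqref{eq:stki}, this changes some of the entries on which the objective depends. We show that their total contribution is small.

\begin{lemma}\label{lem:completion}
If $n/2\le t<n$ and $1\le r\le t$, then $\Gamma(n,r,t)\le7\sqrt{r/n}\;e^{-D^2/(2r)}$.
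\end{lemma}

\begin{proof}
Let $y$ be feasible. Put $M_{S,T}=\sum_xy(x)\chi_S(x)\chi_T(x)$ for all $S,T\subseteq[n]$. This matrix has unit diagonal. Split the index set into three disjoint classes,
$$L=\{S:|S|<n-t\},\qquad Z=\{S:n-t\le|S|\le t\},\qquad H=\{S:|S|>t\}.$$
The principal submatrix of $M$ on $L\cup Z$ is PSD by feasibility. So is the one on $Z\cup H$, because $M_{S,T}$ does not change when both sets are complemented.

Choose Gram vectors for these two submatrices in a common Euclidean space. The two families have the same inner products on $Z$, so after an orthogonal transformation they coincide on $Z$. Their union has a Gram matrix $M'\succeq0$ that agrees with $M$ outside $L\times H$ and $H\times L$.

For a function $g$, let $F(g)_{S,T}=2^{-n}\hat g(S\triangle T)$. Then $F(g)\succeq0$ whenever $g\ge0$. Also $F(1)=2^{-n}I$, and the trace inner product satisfies $\langle F(g),M\rangle=\sum_xy(x)g(x)$. For $f\in\F_{n,r}$, the inequality $\langle F(f-\min f),M'\rangle\ge0$ therefore yields
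$$\min f-\sum_xy(x)f(x)\le\langle F(f),M'-M\rangle .$$
The right side is linear in $f$ and vanishes on constants. So it is enough to bound it for a function $g$ with $|g|\le\frac12$ that depends only on the variables in a set $R$ of size $r$.

The matrix $F(g)$ is block diagonal, with one block $\{S:S\setminus R=J\}$ for each $J\subseteq[n]\setminus R$. Each block of $2^nF(g)$ has the values of $g$ as its eigenvalues, and hence has norm at most $\frac12$. The corresponding block of $M'$ is PSD. The corresponding block of $M$ equals $(M_{S,T})_{S,T\subseteq R}$, which is PSD because $r\le t$. Both are thus Gram matrices of unit vectors. If $L_J$ and $H_J$ denote the parts of $L$ and $H$ in block $J$, it follows that
$$\Big|\sum_{S\in L_J,\,T\in H_J}\hat g(S\triangle T)X_{S,T}\Big|\le\frac12\sqrt{|L_J|\,|H_J|}\qquad\text{for }X\in\{M,M'\}.$$

Put $j=2|J|-(n-r)$. Then $|L_J|=2^r\beta(r,D+j)$ and $|H_J|=2^r\beta(r,D-j)$. Summing over the blocks, the two matrices, and the two regions $L\times H$ and $H\times L$, we get
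$$\langle F(g),M'-M\rangle\le2\,\E_J\sqrt{\beta(r,D+j)\,\beta(r,D-j)} .$$
By Hoeffding's inequality, the square root is at most $e^{-(D^2+j^2)/(2r)}$ if $|j|\le D$, and at most $e^{-(D+|j|)^2/(4r)}$ otherwise. In both cases it is at most $e^{-D^2/(2r)}e^{-j^2/(4r)}$.

The variable $j$ has a fixed parity and takes each value with probability at most $1/\sqrt{n-r}$. The sum of $e^{-j^2/(4r)}$ over the integers of one parity is at most $1+\sqrt{\pi r}\le3\sqrt r$. Hence
$$\E_J\,e^{-j^2/(4r)}\le\min\Big\{1,\,3\sqrt{r/(n-r)}\Big\}\le\sqrt{10r/n},$$
and the lemma follows from $2\sqrt{10}<7$.
\end{proof}

For fixed $r$, the factor $\sqrt{r/n}$ shows that some polynomial loss in the lower bound of \eqref{eq:main} is unavoidable.

\paragraph*{The lower bound.}
We apply Lemma~\ref{lem:product} with a random code in place of $\mathbb F_2^k$. The code should be small and have a heavy word in each coset. Its own words must have weight at most $r-2$. In a small random code all weights are at most slightly above $k/2$, so $k$ can be almost $2r$. This is the source of the quantity $\min\{n,2r\}$.

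Let $\Bin(k)$ denote the weight of a uniformly random word in $\mathbb F_2^k$. The following lemma is proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
Let $0\le a\le k\le n$ and $\rho\ge0$ be integers, and put $b=\Pr[\Bin(k)\ge a]$. Suppose that $\Pr[\Bin(k)>\rho]\le b/(144n^2)$. Then there is a linear code $C\subseteq\mathbb F_2^k$ with $|C|\le36n/b$ such that every word of $C$ has weight at most $\rho$, and every coset of $C$ contains a word of weight at least $a$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Under the hypotheses of Theorem~\ref{thm:degree}, let $K=\min\{n,2r-D\}$. Then
$$\Gamma(n,r,t)\ge c'n^{-12}\beta(K,D)^2$$
for an absolute constant $c'>0$.
\end{lemma}

\begin{proof}
We have $D\le r\le K\le n$ and $K\equiv D\equiv n\pmod 2$. For $k\in\{D-2,D,\dots,K-2\}$ put
$$b_k=\beta(k,D-2)=\Pr[\Bin(k)\ge(k+D-2)/2].$$
Call $k$ \emph{good} if $\Pr[\Bin(k)>r-2]\le b_k/(144n^2)$. The value $D-2$ is good, since the probability on the left is then zero. Let $k$ be the largest good value. We claim that
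\begin{equation}\label{eq:bk}
\beta(K,D)\le b_{K-2}\le144n^3b_k .
\end{equation}
The first inequality holds because two signs add up to at most $2$. The second is trivial if $k=K-2$.

Otherwise, write $K-2=k+2+2j$ with $j\ge0$. Put $a=(k+D)/2$ and $\tau(i)=\Pr[\Bin(k+2)\ge i]$, so that $\tau(a)=b_{k+2}$. We have $a+j=(K+D)/2-2\le r-2$. Since $k+2$ is not good, it follows that $\tau(a+j)>\tau(a)/(144n^2)$. The tail $\tau$ of a binomial distribution is log-concave on $\mathbb Z$, and therefore
$$b_{K-2}=\Pr[\Bin(k+2+2j)\ge a+j]\le\tau(a-j)\le\frac{\tau(a)^2}{\tau(a+j)}\le144n^2\tau(a).$$
Moreover $0\le a-1\le k$, so $\binom k{a-2}\le k\binom k{a-1}$. Hence
$$\tau(a)\le\Pr[\Bin(k)\ge a-2]\le(k+1)\Pr[\Bin(k)\ge a-1]\le n\,b_k,$$
which proves \eqref{eq:bk}.

Let $h=(n-k)/2\ge1$, so that $t-h=(k+D-2)/2$. Since $k$ is good, Lemma~\ref{lem:code} provides a code $C$ whose words have weight at most $r-2$ and whose cosets all contain a word of weight at least $t-h$. By \eqref{eq:bk}, its size is at most $36n/b_k\le5184\,n^4/\beta(K,D)$.

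The function $f$ of Lemma~\ref{lem:product} then has degree at most $r$ and satisfies $\|\hat f\|_1\le1$. So $(1+f)/2\in\F_{n,r}$ is a convex combination of parity constraints, and its error at level $t$ is at least $1/(16(n+1)^4|C|^2)$. The lemma follows.
\end{proof}

If $r>t$, then $2r-D\ge n$. Hence $K=n$ and $\beta(K,D)=\eps$, which gives the second lower bound of Theorem~\ref{thm:degree}.

For the first, put $\lambda=D/K\le D/r\le1$. The standard entropy bound for binomial coefficients gives
$$\beta(K,D)\ge2^{-K}\binom{K}{(K+D)/2}\ge\frac{e^{-KI(\lambda)}}{K+1},\qquad I(\lambda)=\sum_{i\ge1}\frac{\lambda^{2i}}{2i(2i-1)}.$$
Since $I(1)=\ln2<\frac7{10}$, we have $I(\lambda)\le\lambda^2/2+\lambda^4/5$. Also $\mu\le K+D$, so $\mu/K\le1+\lambda$. Therefore
$$2KI(\lambda)\le\frac{D^2}{\mu}(1+\lambda)\Big(1+\frac25\lambda^2\Big)\le\frac{D^2}{\mu}\Big(1+\frac{2D}r\Big).$$
Substituting into Lemma~\ref{lem:lower} gives the lower bound in \eqref{eq:main}. \qed

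\medskip
\textbf{Open questions.} When $r\le t$ and $D$ is proportional to $r$, Theorem~\ref{thm:degree} determines the exponent only up to a constant factor, and we do not know its exact value. A second question concerns the normalization. For $2r\ge n$, the bounds \eqref{eq:main} remain true for the larger class of all polynomials of degree $r$ with values in $[0,1]$, because the upper bound then comes from Theorem~\ref{thm:all}. We do not know whether the upper bound extends to this class when $2r<n$.

\appendix

\section{Deferred proof}\label{app:code}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
We follow the doubling argument for linear covering codes~\cite{Coh}. We keep track of its probability of success, so that the weights of the code can be controlled at the same time.

Choose integers $i$ and $\ell$ with $9/b\le2^i<18/b$ and $n\le2^\ell<2n$. Let $g_1,\dots,g_{i+\ell}$ be independent uniform words in $\mathbb F_2^k$. Let $C_j$ be the span of the first $j$ of them, and put $C=C_{i+\ell}$. Then $|C|\le2^{i+\ell}\le36n/b$. Let $U_j$ be the set of words $v$ such that $v+C_j$ has no word of weight at least $a$, and put $u_j=2^{-k}|U_j|$.

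The $2^i-1$ sums of nonempty subfamilies of $g_1,\dots,g_i$ are uniform and pairwise independent. By Chebyshev's inequality, each $v$ lies in $U_i$ with probability at most $1/((2^i-1)b)\le1/8$. By Markov's inequality, $u_i\le1/4$ with probability at least $1/2$.

Next, $U_{j+1}=U_j\cap(U_j+g_{j+1})$. Given $g_1,\dots,g_j$, the expectation of $u_{j+1}$ is therefore $u_j^2$. So $2u_{j+1}\le(2u_j)^2$ with conditional probability at least $1/2$. Consequently, with probability at least $2^{-\ell-1}>1/(4n)$,
$$2u_{i+\ell}\le2^{-2^\ell}\le2^{-k}.$$
In that event $U_{i+\ell}$ is empty, so every coset of $C$ contains a word of weight at least $a$.

By the union bound, the probability that $C$ has a word of weight greater than $\rho$ is at most
$$2^{i+\ell}\Pr[\Bin(k)>\rho]\le\frac{36n}b\cdot\frac b{144n^2}=\frac1{4n}.$$
Hence some choice of the generators has both required properties.
\end{proof}

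\end{document}
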